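# On the Number of Spikes in an Arbitrary High-Dimensional Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of spikes is commonly estimated by locating a gap between consecutive sample eigenvalues, and such estimators are justified by assuming a spiked model. We prove a converse which assumes only that the observations are independent and identically distributed. For every law, dimension and sample size, there is a non-random subspace of dimension $k$ whose removal, together with that of a bounded number of observations, lowers the sample spectrum essentially to its $(k+1)$-th eigenvalue. Hence a gap which is not carried by a few observations always counts non-random factors of the population. We also show that the relative size of the gap is a sharp lower bound for the agreement between the principal components of two independent samples.

## 1. Introduction

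In economics, chemometrics and array processing, data are described by a few factors, components or signals observed in noise. Their number is usually read from the ordered eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the sample covariance matrix. A marked drop after $\lambda_k$ is taken as evidence of $k$ factors [7].

The mathematical basis for this practice is the spiked population model. There, each sufficiently large population spike produces an isolated sample eigenvalue [3, 4], whose eigenvector is correlated with the direction of the spike [5, 22]. Passemier & Yao [21] deduced the consistency of an estimator built on the differences $\lambda_j-\lambda_{j+1}$. Related rules are due to Onatski [20] and Ahn & Horenstein [1]. The last section of [21] asks about more general populations, and much subsequent work has weakened the assumptions on the noise.

These results lead from a model to a gap. The statistician has to argue in the other direction, since the gap is observed and the model is not. When the coordinates are dependent, could noise alone create an isolated eigenvalue, with an eigenvector unrelated to the one that a second sample would give?

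We show that this can happen only through a bounded number of observations. For every population there is a **non-random** subspace $F$ of dimension $k$ such that, with probability at least $1-\varepsilon$, all but $m$ of the observations satisfy
$$
\text{data}=\text{component in }F+\text{residual with top sample eigenvalue at most }(1+\varepsilon)\lambda_{k+1}.
$$
The number $m$ depends only on $k$ and $\varepsilon$ (Theorem 1). No moment is assumed, and there is no relation between the dimension and the sample size.

Two consequences hold whenever no observation has a large leverage on the first $k$ components, a condition which is read from the data. First, a gap estimator recovers a number of spikes which is defined for every population (Theorem 2). Second, the components above the gap are reproducible (Theorem 3). For the leading eigenvectors of two independent samples,
$$
|\langle u_1,u_1'\rangle|\ \ge\ 1-\max\left(\frac{\lambda_2}{\lambda_1},\frac{\lambda_2'}{\lambda_1'}\right)-o_{\mathbb P}(1),
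$$
and this bound is attained.

Section 2 gives the setting and the main theorem. Sections 3, 4 and 5 prove it in cases of increasing generality. Section 6 contains the statistical consequences and some examples. Section 7 compares them with related results, and Section 8 discusses extensions.

## 2. Arbitrary Population Model

Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors in $\mathbb R^p$. Put $x_i=\xi_i/\sqrt n$ and $X=(x_1,\dots,x_n)$. The sample covariance matrix is
$$
S=XX^\top=\frac1n\sum_{i=1}^n\xi_i\xi_i^\top .
$$
Its eigenvalues are $\lambda_1\ge\lambda_2\ge\cdots$, completed by zeros. For a set $J$ of indices, let $S^J=\sum_{i\notin J}x_ix_i^\top$. We write $S^i$ and $S^{ij}$ when $J$ has one or two elements.

The residual of a subspace $F$, after discarding at most $m$ observations, is
$$
\mathcal R_m(F)=\min_{|J|\le m}\ \max_{y\perp F,\ |y|\le1}y^\top S^Jy .
$$
The minimum of $\mathcal R_0(F)$ over subspaces of dimension $k$ is $\lambda_{k+1}$. It is attained by a subspace fitted to the sample.

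**Theorem 1.** *For every $k\ge0$ and $\varepsilon\in(0,1)$ there is an integer $m$ with the following property. For all $n\ge1$, all $p\ge k$ and every law on $\mathbb R^p$, there is a non-random subspace $F$ of dimension $k$ such that*
$$
\mathbb P\big(\mathcal R_m(F)\le(1+\varepsilon)\lambda_{k+1}\big)\ge1-\varepsilon .
$$

The subspace may depend on the law and on $n$. We denote the operator, Hilbert–Schmidt and trace norms by $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. Inequalities between matrices are inequalities between quadratic forms. Constants $C$, and quantities called *bounded*, are controlled uniformly in $n$, $p$ and the law. Since $\mathcal R_m=0$ for $n\le m$, we may always take $n$ large when bounding $\mathcal R_m$.

We use the convex distance inequality of Talagrand [24, Theorem 4.1.1].

**Proposition 1.** *Let $A$ be a measurable set of samples. Let $d(X,A)$ be the Euclidean distance from the origin to the convex hull of the vectors $(\mathbf 1_{x_i\ne y_i})_{i\le n}$, $Y\in A$. Then*
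$$
\mathbb E\exp\big(d(X,A)^2/4\big)\le1/\mathbb P(A).
$$

Two properties follow from the definition of $d$.

* **(T1)** For every $\alpha\in\mathbb R_+^n$, some $Y\in A$ satisfies $\sum_{i:\,x_i\ne y_i}\alpha_i\le|\alpha|\,d(X,A)$.
* **(T2)** There is $\theta\in[0,1]^n$ with $|\theta|=d(X,A)$ such that $\sum_i(1-\theta_i)x_ix_i^\top$ is a convex combination of matrices $S^J$, where $X$ agrees outside each $J$ with some $Y\in A$.

The next lemma trades deletions, sample size and probability against one another.

**Lemma 1.** *Let $0<\eta<1/2$ and $c,\varepsilon\in(0,1)$.*

*(i) Consider a property of nonnegative matrices which is inherited by smaller ones. Suppose that, with probability at least $c$, some $S^J$ with $|J|\le m$ has it. For $n\ge n_0(m,\eta)$, the matrix formed from the first $n-\lfloor\eta n\rfloor$ vectors $x_i$ has it with probability at least $c(\eta/2)^m$.*

*(ii) Let $F$ be non-random. Suppose that the first $n'\ge(1-\eta)n$ vectors $x_i$ satisfy $\mathcal R_m(F)\le t$ with probability at least $c$. Then, for some $m'=m'(m,c,\eta,\varepsilon)$, the whole sample satisfies $\mathcal R_{m'}(F)\le t/(1-2\eta)$ with probability at least $1-\varepsilon$.*

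*Proof.* (i) A uniformly chosen set of $\lfloor\eta n\rfloor$ indices contains a given $J$ with probability at least $(\eta/2)^m$. Conclude by exchangeability.

(ii) Apply (T2) to the event in the hypothesis, and add to each $J$ the indices discarded from the corresponding $Y$. This gives $\theta\in[0,1]^{n'}$ with $|\theta|\le d+\sqrt m$ and
$$
\sum_{i\le n'}(1-\theta_i)x_ix_i^\top\le t\quad\text{on }F^\perp .
$$
By Proposition 1, $\mathbb E|\theta|^2\le8\log(1/c)+2m$.

Repeat this for the $n$ cyclic shifts of the indices and take the average. We get $\sum_{i\le n}(n'/n-\bar\theta_i)x_ix_i^\top\le t$ on $F^\perp$, with nonnegative weights and the same bound on $\mathbb E|\bar\theta|^2$. Discard the indices with $\bar\theta_i>\eta$. There are at most $|\bar\theta|^2/\eta^2$ of them, and Markov's inequality concludes. ∎

## 3. Case of Bounded Spikes with Small Marginals

Let $\nu$ be $n$ times the law of $x_1$. In this section we assume
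$$
|x_1|^2\le L,\qquad \Big\|\int xx^\top d\nu\Big\|\le L,\qquad \sup_{|w|=1}\int(w^\top x)^4d\nu\le\zeta. \tag{1}
$$
Let $P$ be the projection on the first $k$ eigenvectors of $S$. The following proposition is the main step. It says that a gap which survives the deletion of any one observation involves a non-random direction.

**Proposition 2.** *For all $k\ge1$, $L\ge\beta>1$ and $c>0$, there is $\zeta>0$ with the following property. Assume (1) and $n\ge1/\zeta$. Let $\mathcal G$ be any event of probability at least $c$ on which*
$$
\lambda_1\le L,\qquad\lambda_{k+1}\le1,\qquad\min_i\lambda_k(S^i)\ge\beta. \tag{2}
$$
*Then $\|\mathbb E[P\mid\mathcal G]\|\ge\zeta$.*

We argue by contradiction. Throughout this section we consider a sequence of models satisfying (1) and (2), with $\mathbb P(\mathcal G)\ge c$ and
$$
n\to\infty,\qquad\zeta\to0,\qquad\|\mathbb E[P\mid\mathcal G]\|\to0. \tag{3}
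$$
For matrices, $o(1)$ refers to the operator norm. Write $\mathsf T[b]=\int b(x)xx^\top d\nu$. By (1) and the singular value decomposition,
$$
\|\mathsf T[b]\|\le C\|b\|_\infty,\qquad\int|Ax|^2d\nu\le C\|A\|_2^2,\qquad\int|x^\top Ax|^2d\nu\le C\zeta\|A\|_1^2 . \tag{4}
$$

### 3.1. Concentration estimates

We need three lemmas. For a continuous function $\varphi$ vanishing at infinity, put $\bar\varphi=\mathbb E\varphi(S)$. Functions and matrices may be complex.

**Lemma 2.** *Uniformly over non-random unit vectors $y,y'$,*
$$
\mathbb E|y^\top(\varphi(S)-\bar\varphi)y'|^2\to0,\qquad\mathbb E|y^\top(\varphi(S^1)-\bar\varphi)y'|^2\to0 .
$$
*In particular, $\mathbb E[\varphi(S)\mid\mathcal G]=\bar\varphi+o(1)$.*

*Proof.* The functions $s\mapsto(z-s)^{-1}$, $z\notin\mathbb R$, span a uniformly dense subspace, so it suffices to treat one of them. Let $R=(z-S)^{-1}$ and $R^i=(z-S^i)^{-1}$. Then
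$$
R-R^i=\frac{R^ix_ix_i^\top R^i}{1-x_i^\top R^ix_i},\qquad\frac1{1-x_i^\top R^ix_i}=1+x_i^\top Rx_i=O(1). \tag{5}
$$
By (4), $\mathbb E|y^\top(R-R^i)y'|^2\le C\zeta/n$. The Efron–Stein inequality gives $\operatorname{Var}(y^\top Ry')\le C\zeta$, and both claims follow. ∎

In the next two lemmas, $f$ is a fixed Lipschitz function with compact support in $(1,\infty)$.

**Lemma 3.** *We have*
$$
\mathbb E\|f(S)\|_1^2+\sum_j\mathbb E\|f(S)-f(S^j)\|_1^2\le C .
$$
*The same holds for the sample $(x_2,\dots,x_n)$.*

*Proof.* Let $\beta_0=\min\operatorname{supp}f$, and let $N$ be the number of eigenvalues of $S$ in $[\beta_0,\infty)$. Apply (T2) to the set $\{\lambda_1\le L,\ \lambda_{k+1}\le1\}$. The function $A\mapsto\operatorname{tr}(A-1)_+$ is convex and increasing, so
$$
\operatorname{tr}\Big(\sum_i(1-\theta_i)x_ix_i^\top-1\Big)_+\le kL .
$$
Fix $\eta>0$ with $(1-\eta)\beta_0>1$, and let $J=\{i:\theta_i>\eta\}$. Then $S^J$ has a bounded number of eigenvalues in $[\beta_0,\infty)$. By interlacing, $N\le C+|J|\le C+d^2/\eta^2$. Proposition 1 gives $\mathbb EN^2\le C$.

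Let $(\lambda,u)$ and $(\lambda',u')$ be eigenpairs of $S$ and $S^j$. Then
$$
(\lambda-\lambda')\,u^\top u'=(u^\top x_j)(x_j^\top u'). \tag{6}
$$
The corresponding entry of $f(S)-f(S^j)$ is $(f(\lambda)-f(\lambda'))u^\top u'$. Let $\Pi$ and $\Pi^j$ be the spectral projections of $S$ and $S^j$ on $\operatorname{supp}f$. Since $f(S)-f(S^j)$ has rank at most $2N$,
$$
\|f(S)-f(S^j)\|_1^2\le2N\|f(S)-f(S^j)\|_2^2\le CN\big(|\Pi x_j|^2+|\Pi^jx_j|^2\big).
$$
Now $\sum_j|\Pi x_j|^2=\operatorname{tr}\Pi S\le CN$. The count $N^j$ for $S^j$ satisfies $N^j\le N\le N^j+1$, so independence gives $\mathbb E[N|\Pi^jx_j|^2]\le C\,\mathbb E(N+1)^2/n$. This proves the bound. Removing $x_1$ can only decrease $N$, so the same argument applies to $(x_2,\dots,x_n)$. ∎

**Lemma 4.** *Let $B$ be non-random matrices and $b$ non-random functions, with $\|B\|$ and $\|b\|_\infty$ bounded. Then, in $L^1$,*
$$
\sum_ib(x_i)\,x_i^\top f(S^i)Bx_i-\operatorname{tr}\big(f(S)B\,\mathsf T[b]\big)\to0, \tag{7}
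$$
$$
\sum_i|f(S^i)x_i|^2\,\big|x_i^\top(\varphi(S^i)-\bar\varphi)Bx_i\big|\to0. \tag{8}
$$

*Proof of (7).* Put
$$
Y_i=b(x_i)x_i^\top f(S^i)Bx_i-\tfrac1n\operatorname{tr}\big(f(S^i)B\,\mathsf T[b]\big).
$$
Define $Y_i^j$ in the same way, with $S^{ij}$ in place of $S^i$. Both have mean zero with respect to $x_i$. For $i\ne j$ it follows that
$$
\mathbb EY_i\overline{Y_j}=\mathbb E(Y_i-Y_i^j)\overline{(Y_j-Y_j^i)} .
$$
By (4) and Lemma 3,
$$
\mathbb E\Big|\sum_iY_i\Big|^2\le C\zeta\Big(\mathbb E\|f(S^1)\|_1^2+\sum_{j>1}\mathbb E\|f(S^1)-f(S^{1j})\|_1^2\Big)\to0 .
$$
Finally, $n^{-1}\sum_i\mathbb E\|f(S)-f(S^i)\|_1\le Cn^{-1/2}$.

*Proof of (8).* Since $\mathbb E\sum_i|f(S^i)x_i|^2\le C$, we may again take $\varphi(s)=(z-s)^{-1}$. For fixed $x$, consider the following functions of $x_2,\dots,x_n$:
$$
g=|f(S^1)x|^2,\qquad\psi=|x^\top(R^1-\bar\varphi)Bx| .
$$
We must show that $\int\mathbb E[g\psi]\,d\nu(x)\to0$. By Lemma 2, $\sup_x\mathbb E\psi\to0$, and $\int\mathbb Eg\,d\nu\le C$. It remains to bound the covariance of $g$ and $\psi$.

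Let $g^j$ and $\psi^j$ be obtained by deleting $x_j$. Let $\mathbb E_j$ denote expectation given $x_2,\dots,x_j$, and put
$$
\Delta_j=(\mathbb E_j-\mathbb E_{j-1})\psi=(\mathbb E_j-\mathbb E_{j-1})(\psi-\psi^j).
$$
By (5), $|\psi-\psi^j|\le C|x^\top R^{1j}x_j|\,|x_j^\top R^{1j}Bx|$. Integrate the square of this bound either in $x_j$ or in $x$. By (4) and Jensen's inequality, for all values of the remaining variables,
$$
\mathbb E_{x_j}\Delta_j^2\le C\zeta/n,\qquad\int\Delta_j^2\,d\nu(x)\le C\zeta. \tag{9}
$$
With $D_j=f(S^1)-f(S^{1j})$, we have
$$
\operatorname{Cov}(g,\psi)=\sum_j\mathbb E[(g-g^j)\Delta_j],\qquad|g-g^j|\le2\sqrt{g^j}\,|D_jx|+|D_jx|^2 .
$$
The variable $g^j$ does not depend on $x_j$. The first bound in (9) and Lemma 3 therefore give
$$
\sum_j\mathbb E\!\int\!\sqrt{g^j}\,|D_jx||\Delta_j|\,d\nu\le\Big(\sum_j\mathbb E\!\int\! g^j\Delta_j^2\,d\nu\Big)^{1/2}\Big(C\sum_j\mathbb E\|D_j\|_2^2\Big)^{1/2}\le C\sqrt\zeta .
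$$
By (4), $\int|D_jx|^4d\nu\le C\zeta\|D_j\|_2^4$. The second bound in (9) then gives
$$
\sum_j\mathbb E\int|D_jx|^2|\Delta_j|\,d\nu\le C\zeta\sum_j\mathbb E\|D_j\|_2^2\le C\zeta .\qquad∎
$$

### 3.2. Proof of Proposition 2

On $\mathcal G$, the matrix $S$ and every $S^i$ have exactly $k$ eigenvalues in $[\beta,L]$, and the others lie in $[0,1]$. Split the resolvent as $R=Q+G$, where
$$
Q(z)=(z-S)^{-1}P,\qquad G(z)=(z-S)^{-1}(I-P).
$$
Define $P^i,Q^i,G^i$ from $S^i$ in the same way. On $\mathcal G$, for fixed $z$, the matrices $P$ and $Q$ have the form $f(S)$, and $G$ has the form $\varphi(S)$. The same functions serve for $S^i$. Thus Lemmas 2–4 apply to them.

*Deleting one observation.* For bounded non-random $B$, (4) gives
$$
\mathbb E\sum_i|P^iBx_i|^2\le C,\qquad\mathbb E\sum_i|P^iBx_i|^4\le C\zeta. \tag{10}
$$
After removing from $\mathcal G$ an event of vanishing probability, we have $\max_i|P^ix_i|=o(1)$ uniformly on $\mathcal G$. By (6),
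$$
\|P-P^i\|=\|(I-P)P^i\|\le\frac{|x_i|\,|P^ix_i|}{\beta-1}=o(1).
$$
Hence $S\le\kappa$ on $\ker P^i$, where $\kappa=1+o(1)$. Put $z_0=(1+\beta)/2$. On $\ker P^i$ we have $x_ix_i^\top\le\kappa-S^i\le(\kappa/z_0)(z_0-S^i)$. Consequently, for $\operatorname{Re}z\ge z_0$,
$$
|x_i^\top G^i(z)x_i|\le x_i^\top G^i(z_0)x_i\le\kappa/z_0. \tag{11}
$$
So $a_i(z)=(1-x_i^\top G^i(z)x_i)^{-1}$ is bounded and holomorphic on $\mathcal D=\{\operatorname{Re}z>z_0\}$.

*A deterministic equation.* Fix $r\in(1/z_0,1)$ and define
$$
M(z)=\mathbb E[G(z)\mid\mathcal G],\qquad\Omega=\{x:x^\top M(z_0)x\le r\},
$$
$$
a(z,x)=\frac{\mathbf 1_\Omega(x)}{1-x^\top M(z)x},\qquad T(z)=\mathsf T[a(z,\cdot)],\qquad H(z)=z-T(z),
$$
with $a=0$ outside $\Omega$. The functions $M$, $a$ and $T$ are bounded and holomorphic on $\mathcal D$. Put $e_i(z)=|x_i^\top(G^i(z)-M(z))x_i|$. By (11), on $\mathcal G$,
$$
\mathbf 1_{x_i\notin\Omega}\le Ce_i(z_0),\qquad|a_i(z)-a(z,x_i)|\le Ce_i(z)+Ce_i(z_0). \tag{12}
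$$

For a unit vector $y$, the sum $\sum_i\mathbf 1_{x_i\notin\Omega}(y^\top x_i)^2$ has variance at most $\zeta$. Its conditional mean given $\mathcal G$ tends to zero uniformly in $y$, by (12) and Lemma 2. So does its mean, that is, $\mathsf T[\mathbf 1_{\Omega^c}]=o(1)$.

Let $z\in\mathcal D$ be non-real. By (3), $\mathbb E[Q\mid\mathcal G]=o(1)$. Lemma 2 then shows that $\mathbb ER$ and $\mathbb ER^1$ both equal $M+o(1)$. From $zR-I=SR$ and (5),
$$
y^\top(z\,\mathbb ER-I)y'=\mathbb E\int\frac{(y^\top x)(x^\top R^1y')}{1-x^\top R^1x}\,d\nu(x).
$$
Replace $(1-x^\top R^1x)^{-1}$ by $a(z,x)$. By Cauchy–Schwarz, the squared error is at most
$$
C\int\big(\mathbf 1_{\Omega^c}(x)+\mathbb E|x^\top(R^1-M)x|^2\big)(y^\top x)^2d\nu=o(1).
$$
Thus $HM=I+o(1)$. By equicontinuity and Cauchy's formula, this holds locally uniformly on $\mathcal D$ and may be differentiated. As $H$ and $M$ are symmetric,
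$$
MH=I+o(1),\qquad MH'M=-M'+o(1). \tag{13}
$$

*Counting the eigenvalues above the gap.* Let $\Gamma\subset\mathcal D$ be a circle around $[\beta,L]$, and take $B(z)=H'(z)M(z)$. Put $\omega_i=|P^ix_i|^2+|P^iBx_i|^2$. On $\mathcal G$ and for $z\in\Gamma$, we expand (5) to first order in $Q^i$:
$$
\begin{aligned}
x_i^\top RBx_i&=\frac{x_i^\top(G^i+Q^i)Bx_i}{1-x_i^\top(G^i+Q^i)x_i}\\
&=a_i\,x_i^\top G^iBx_i+a_i\,x_i^\top Q^iBx_i+a_i^2(x_i^\top Q^ix_i)(x_i^\top G^iBx_i)+O(\omega_i^2).
\end{aligned}
$$
Sum over $i$ and integrate along $\Gamma$. The left side sums to $\operatorname{tr}(SRB)$, whose integral is $\oint z\operatorname{tr}(QB)\,dz$. We treat the four terms on the right in turn.

* The first term is holomorphic inside $\Gamma$, so its integral is exactly zero.
* In the second, replace $a_i$ by $a(z,x_i)$, using (12), (8), (10) and Cauchy–Schwarz. By (7), the sum is $\operatorname{tr}(QBT)+o(1)$.
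* In the third, (8) and (12) let us replace $a_i$ by $a(z,x_i)$ and $G^i$ by $M$. By (13),
$$
a^2\,x^\top MBx=-a^2\,x^\top M'x+o(1)=-\partial_za+o(1).
$$
By (7), the sum is $-\operatorname{tr}(QT')+o(1)$.
* The remainders sum to $o(1)$ by (10).

For each $z\in\Gamma$ these errors tend to zero in $L^1(\mathcal G)$. By (10), their $L^1$ norms are bounded uniformly in $z$, so we may integrate them.

*Conclusion.* We have shown that, in $L^1(\mathcal G)$,
$$
\oint_\Gamma\operatorname{tr}\big(Q(BH+T')\big)\,dz\to0 .
$$
By (13), $BH+T'=H'+T'+o(1)=I+o(1)$. Since $\|Q\|_1\le C$, the integral equals $2\pi\mathrm ik+o(1)$. This contradiction proves the proposition. ∎

## 4. Case of Bounded Spikes with Arbitrary Marginals

We now remove assumption (1). For the moment, the dimension of $F$ is only required to be bounded.

**Proposition 3.** *For all $k,m_0\ge0$, $L\ge2$ and $c,\varepsilon\in(0,1)$, there is an integer $m$ with the following property. Suppose that, with probability at least $c$, some $S^J$ with $|J|\le m_0$ has $\lambda_1(S^J)\le L$ and $\lambda_{k+1}(S^J)\le1$. Then there is a non-random $F$ with $\dim F\le m$ and*
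$$
\mathbb P(\mathcal R_m(F)\le1+\varepsilon)\ge1-\varepsilon .
$$

*Proof.* We use induction on $k$. For $k=0$, apply Lemma 1(ii) with $F=\{0\}$.

Let $k\ge1$. Choose $\eta<1/4$ with $(1+\eta)^2/(1-2\eta)\le1+\varepsilon$, and put $\beta=1+\eta$. We work with the first $n-\lfloor\eta n\rfloor$ observations, and keep the notation $n,S,\nu$ for them. By Lemma 1(i), after decreasing $c$, the event
$$
\mathcal G_0=\{\lambda_1\le L,\ \lambda_{k+1}\le1\}
$$
has probability at least $c$. This event is kept fixed below. We shall project the observations and replace some of them by zero, and neither operation increases an eigenvalue.

*The first two bounds in (1).* On $\mathcal G_0$, no observation has $|x_i|^2>L$. Hence $\nu(|x|^2>L)\le\log(1/c)$. Replace such observations by zero.

For a unit vector $w$, the sum $\sum_i(w^\top x_i)^2$ now has some mean $\sigma$ and variance at most $L\sigma$. It is at most $L$ on $\mathcal G_0$, so Chebyshev's inequality gives $\sigma\le4L/c$. After enlarging $L$, the first two bounds in (1) hold.

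*The third bound in (1).* Let $\zeta$ be given by Proposition 2 for $(k,L,\beta,c/2)$, and put $\delta=\zeta/(2L)$. If $\int(w^\top x)^4d\nu>\zeta$ for a unit vector $w$, then the set $\mathcal B=\{(w^\top x)^2>\delta\}$ satisfies
$$
\zeta/(2L^2)\le\nu(\mathcal B)\le L/\delta .
$$
Replace the observations in $\mathcal B$ by zero and repeat. This produces disjoint sets $\mathcal B_1,\dots,\mathcal B_l$. On $\mathcal G_0$, the number $N_j$ of observations in $\mathcal B_j$ is at most $L/\delta$ for every $j$.

Multinomial counts satisfy $\mathbb P(N_j\le t_j\ \forall j)\le\prod_j\mathbb P(N_j\le t_j)$, by Mallows [19]. For large $n$, each binomial variable $N_j$ exceeds $L/\delta$ with probability at least a constant $c'>0$. Therefore $c\le(1-c')^l$, and the procedure stops after a bounded number of steps. At that point (1) holds, and the number of replaced observations has bounded mean.

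*Removing directions.* Let $\mathcal G=\mathcal G_0\cap\{\min_i\lambda_k(S^i)\ge\beta\}$, where $S$ is the current matrix. If $\mathbb P(\mathcal G)\ge c/2$, let $w$ be a leading unit eigenvector of $\mathbb E[P\mid\mathcal G]$, and project all observations on $w^\perp$. This preserves (1). Since $S-1\le(S-1)_+$, the new matrix $\tilde S$ satisfies
$$
\operatorname{tr}(\tilde S-1)_+\le\operatorname{tr}(S-1)_+-w^\top(S-1)_+w .
$$
By Proposition 2, the quantity $\mathbb E[\operatorname{tr}(S-1)_+;\mathcal G_0]$ decreases by at least $\eta\zeta c/2$. Initially it is at most $kL$. Hence $\mathbb P(\mathcal G)<c/2$ after a bounded number of projections.

*Conclusion.* With probability at least $c/2$, some $S^i$ now has $\lambda_1(S^i)\le L$ and $\lambda_k(S^i)\le\beta$. Apply the induction hypothesis, with accuracy $\eta$, to the current observations divided by $\sqrt\beta$. Add the removed directions to the resulting subspace, and also discard the observations which were replaced by zero.

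We obtain $\mathcal R_m(F)\le(1+\eta)^2$ with probability at least $1/2$, where $m$ and $\dim F$ are bounded. Lemma 1(ii) transfers this to the whole sample. ∎

## 5. Case of Spikes of Arbitrary Size

It remains to remove the bound on $\lambda_1$ and to reduce the dimension to $k$.

**Proposition 4.** *For all $k\ge0$ and $c,\varepsilon\in(0,1)$, there is an integer $m$ with the following property. If $t\ge0$ and $\mathbb P(\lambda_{k+1}\le t)\ge c$, then some non-random $F$ of dimension $k$ satisfies*
$$
\mathbb P(\mathcal R_m(F)\le(1+\varepsilon)t)\ge1-\varepsilon .
$$

*Proof.* The case $k=0$ follows from Lemma 1(ii). The case $t=0$ follows by letting $t\downarrow0$, because the Grassmannian is compact and $\mathcal R_m$ is continuous in $F$. So let $k\ge1$ and, by scaling, $t=1$.

Fix a small $\eta>0$. Put $n_0=\lceil\eta n\rceil$ and
$$
S_0=\sum_{i\le n_0}x_ix_i^\top,\qquad S_1=S-S_0 .
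$$

*The first $n_0$ observations dominate the others.* Let $\mathcal G=\{\lambda_{k+1}\le1\}$, and let $\Pi$ be the spectral projection of $S$ on $(1,\infty)$. Both are symmetric functions of the sample. With $b_i=\Pi x_i$, put
$$
\tau_i=b_i^\top(I+\Pi S_0\Pi+b_ib_i^\top)^{-1}b_i,\qquad i>n_0 .
$$
On $\mathcal G$, the same quadratic form summed over $b_1,\dots,b_{n_0},b_i$ is at most $k$. By exchangeability, $\mathbb E[\tau_i\mid\mathcal G]\le k/(n_0+1)$. So with probability at least $c/2$, the event $\mathcal G$ occurs and $\sum_i\tau_i\le2k/\eta$.

In that case $J=\{i:\tau_i>1/2\}$ has at most $4k/\eta$ elements. For $i\notin J$ we have $b_i^\top(I+\Pi S_0\Pi)^{-1}b_i=\tau_i/(1-\tau_i)\le2\tau_i$. Hence
$$
\Pi S_1^J\Pi\le(4k/\eta)(I+\Pi S_0\Pi).
$$
Since $\|(I-\Pi)X\|\le1$, we also have $S_1^J\le2\Pi S_1^J\Pi+2$ and $\Pi S_0\Pi\le2S_0+2$. Thus, with probability at least $c/2$,
$$
\lambda_{k+1}(S_0+S_1)\le1,\qquad S_1^J\le C(I+S_0)\ \text{ for some }|J|\le4k/\eta. \tag{14}
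$$
Fix values of $x_1,\dots,x_{n_0}$ for which (14) has conditional probability at least $c/2$. From now on $S_0$ is non-random, and probabilities refer to the other observations.

*A subspace of bounded dimension.* Let $F_0$ be the span of the first $k$ eigenvectors of $S_0$, so that $S_0\le1$ on $F_0^\perp$. By (14), Proposition 3 applies to the observations projected on $F_0^\perp$. It gives a non-random $F_1\supset F_0$ of bounded dimension such that $\mathcal R_m(F_1)\le1+\eta$ with probability at least $1-c/4$.

Therefore, with probability at least $c/4$, a matrix $S_*$ obtained from $S_1$ by a bounded number of deletions satisfies
$$
\lambda_{k+1}(S_*+\eta S_0)\le1,\qquad S_*\le C(I+S_0),\qquad S_*\le1+\eta\ \text{ on }F_1^\perp .
$$

*Reducing the dimension.* On this event, the form $S_*+\eta S_0-(1+3\eta)$ is negative definite on $F_1^\perp$ and has at least $p-k$ negative eigenvalues. By Sylvester's law of inertia, it is negative definite on some $E\supset F_1^\perp$ of codimension $k$. Put $|y|_0^2=y^\top(I+S_0)y$. Then
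$$
y^\top S_*y\le(1+3\eta)|y|^2,\qquad|y|_0\le C|y|\qquad(y\in E).
$$

The subspaces of codimension $k$ containing $F_1^\perp$ form a Grassmannian of bounded dimension. Measure distances in it by the operator norm of the difference of orthogonal projections, all taken with respect to $|\cdot|_0$. For each $\delta\in(0,1/2)$ it has a non-random $\delta$-net of bounded size.

Let $E^*$ be a point of the net within $\delta$ of $E$. For $y^*\in E^*$ there is $y\in E$ with
$$
|y^*-y|_0\le2\delta|y|_0\le C\delta|y| .
$$
The norm $|\cdot|_0$ controls both the Euclidean norm and the form $S_*$. For a small constant $\delta$, we thus have $S_*\le1+4\eta$ on $E^*$.

*Conclusion.* Some fixed point of the net has this property with probability bounded below. Let $F$ be its Euclidean orthogonal complement. Lemma 1(ii) gives $\mathcal R_m(F)\le(1+4\eta)/(1-4\eta)$ for a full sample, with probability at least $1-\varepsilon$ and bounded $m$. Take $\eta$ small. ∎

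*Proof of Theorem 1.* Choose $t$ with $\mathbb P(\lambda_{k+1}<t)\le\varepsilon/2\le\mathbb P(\lambda_{k+1}\le t)$. Apply Proposition 4 with $c=\varepsilon/2$ and accuracy $\varepsilon/2$. ∎

## 6. Determining the Number of Spikes

Let $u_j\in\mathbb R^p$ and $v_j\in\mathbb R^n$ be the singular vectors of $X$. The leverage of observation $i$ on the first $k$ components, and its maximum, are
$$
\alpha_i=\sum_{j\le k}v_j(i)^2,\qquad h_k=\max_i\alpha_i .
$$
We set $h_k=1$ if $\lambda_k=0$, and $h_0=0$, $\lambda_0=\infty$. The average leverage is $k/n$, and $|\alpha|^2\le kh_k$. Asking that $h_k$ be small is the analogue of Huber's condition in regression [15].

For $y\in\operatorname{span}(u_1,\dots,u_k)$, Cauchy–Schwarz gives $(x_i^\top y)^2\le\alpha_i\,y^\top Sy$. Hence
$$
\lambda_j(S^J)\ge\Big(1-\sum_{i\in J}\alpha_i\Big)\lambda_j\qquad(j\le k). \tag{15}
$$

### 6.1. Consistency

Define the *number of spikes at noise level $t$* by
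$$
q_m(t)=\min\{\dim F:\ F\text{ non-random},\ \mathbb P(\mathcal R_m(F)\le t)\ge1/2\}.
$$
This is the smallest number of fixed factors which leaves noise of level $t$, apart from $m$ observations. For given $m$ and $t$, it depends only on the law and on $n$.

**Theorem 2.** *For all $s\ge1$ and $\varepsilon\in(0,1/2)$ there is $m_0$ with the following property. For every $m\ge m_0$, all $n$, all $p\ge s$ and every law, the following holds with probability at least $1-\varepsilon$. For every $k\le s$ such that $mh_k\le\varepsilon/2$,*
$$
q_m(t)=k\qquad\text{whenever}\qquad(1+\varepsilon)\lambda_{k+1}\le t\le(1-\varepsilon)\lambda_k .
$$

The statement is simultaneous in $k$, so it applies to the estimator
$$
\hat q=\max\{j\le s:\lambda_j-\lambda_{j+1}\ge d_n\}
$$
of [21], whatever the threshold $d_n$. Consider any sequence of populations, and let $m\to\infty$. Suppose that $mh_{\hat q}\to0$ in probability and that $\lambda_{\hat q+1}/\lambda_{\hat q}$ stays away from $1$. Then, with probability tending to one, $\hat q=q_m(t)$ at the midpoint $t$ of the selected gap.

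*Proof.* Put $c=\varepsilon/(2s+2)$ and fix $k\le s$.

*Upper bound.* Let $t_k$ be a $c$-quantile of $\lambda_{k+1}$. For large $m_0$, Proposition 4 gives $q_m((1+\varepsilon)t_k)\le k$. Except with probability $c$, we have $\lambda_{k+1}\ge t_k$. In that case $q_m(t)\le k$ for all $t\ge(1+\varepsilon)\lambda_{k+1}$.

*Lower bound.* Let $k\ge1$ and $t^*=\inf\{t:q_m(t)<k\}$. For $t>t^*$ there is $F$ with $\dim F<k$ such that $A=\{\mathcal R_m(F)\le t\}$ has probability at least $1/2$.

Choose $Y\in A$ by (T1), with the leverages as weights. Delete from $X$ the indices where it differs from $Y$, and those discarded from $Y$. The remaining matrix has $k$-th eigenvalue at most $t$. By (15),
$$
\big(1-mh_k-d(X,A)\sqrt{kh_k}\big)\lambda_k\le t .
$$
If $mh_k\le\varepsilon/2$, then $kh_k\le s/m$. By Proposition 1, for large $m_0$,
$$
\mathbb P\big(mh_k\le\varepsilon/2,\ (1-3\varepsilon/4)\lambda_k>t\big)\le2e^{-m\varepsilon^2/(64s)}\le c .
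$$
Let $t\downarrow t^*$. Except with probability $c$, the condition $mh_k\le\varepsilon/2$ implies $(1-\varepsilon)\lambda_k<t^*$. Then $q_m(t)\ge k$ for all $t\le(1-\varepsilon)\lambda_k$.

*Conclusion.* Sum the exceptional probabilities over $k$. ∎

### 6.2. Reproducibility of the principal components

Let $\hat F_j=\operatorname{span}(u_1,\dots,u_j)$ and $r_k=\lambda_{k+1}/\lambda_k$. Primes refer to an independent sample of the same size. The largest principal angle between two subspaces of equal dimension is denoted by $\angle$.

**Theorem 3.** *For all $k\ge1$ and $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for all $n$, all $p\ge k$ and every law, the following hold.*

*(i) There is a non-random $F$ of dimension $k$ such that, with probability at least $1-\varepsilon$, the condition $h_k\le\gamma$ implies*
$$
\operatorname{dist}(u,F)^2\le(1+\varepsilon)\frac{\lambda_{k+1}}{\lambda_j}\qquad\text{for all }j\le k\text{ and all unit }u\in\hat F_j .
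$$

*(ii) With probability at least $1-\varepsilon$, the condition $\max(h_k,h_k')\le\gamma$ implies*
$$
\cos\angle(\hat F_k,\hat F_k')\ge1-\max(r_k,r_k')-\varepsilon .
$$

*Proof of (i).* Take $F$ and $m$ from Theorem 1 with accuracy $\varepsilon/2$. Let $D$ be the coordinate projection on the retained indices, and let $V=(v_1,\dots,v_k)$. If $h_k\le\gamma$, then $V^\top DV\ge1-m\gamma$.

Write $u=XVb$, with $|b|^2\le1/\lambda_j$, and put $w=DV(V^\top DV)^{-1}b$. Then $V^\top w=b$, and
$$
|w|^2\le\frac{|b|^2}{1-m\gamma},\qquad|w-Vb|^2=|w|^2-|b|^2\le\frac{m\gamma|b|^2}{1-m\gamma}.
$$
The vector $w$ is supported on the retained indices, and $w-Vb$ is orthogonal to $v_1,\dots,v_k$. Therefore
$$
\operatorname{dist}(u,F)\le\operatorname{dist}(Xw,F)+|X(w-Vb)|\le\sqrt{\frac{\lambda_{k+1}}{\lambda_j}}\ \frac{\sqrt{1+\varepsilon/2}+\sqrt{m\gamma}}{\sqrt{1-m\gamma}} .
$$
Take $\gamma$ small.

*Proof of (ii).* Suppose that the statement fails along a sequence with $\gamma\to0$. A failure requires both samples to lie in
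$$
\mathcal G=\{h_k\le\gamma,\ r_k\le1-\varepsilon\},
$$
so $\mathbb P(\mathcal G)\ge\varepsilon$. Convergence in probability below is conditional on $\mathcal G$.

*Concentration of the eigenvalues.* Let $A,A'\subset\mathcal G$ have probabilities bounded below. By Proposition 1, (T1) and (15), there are $X\in A$ and $Y\in A'$ whose common observations form a matrix $S^J$ with
$$
\lambda_j(Y)\ge\lambda_j(S^J)\ge(1-o(1))\lambda_j(X)\qquad(j\le k). \tag{16}
$$
Let $l_j$ be a conditional median of $\lambda_j$. Taking upper and lower level sets of $\lambda_j$ for $A$ and $A'$, we get $\lambda_j/l_j\to1$ in probability. After removing a negligible event, this convergence is uniform on $\mathcal G$.

*Concentration of the projection.* Take $X,Y$ as in (16). Let $P_X,P_Y,P^J$ be the projections on the first $k$ eigenvectors of $XX^\top$, $YY^\top$ and $S^J$. The function $g(x)=x/(x+l_k)$ is operator monotone. Hence, for $Z=X$ and $Z=Y$,
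$$
\begin{aligned}
\sum_{j\le k}g(\lambda_j(Z))-o(1)&\le\operatorname{tr}P^Jg(ZZ^\top)\\
&\le\sum_{j\le k}g(\lambda_j(Z))-\big(g(\lambda_k(Z))-g(\lambda_{k+1}(Z))\big)\operatorname{tr}P^J(I-P_Z).
\end{aligned}
$$
The difference $g(\lambda_k)-g(\lambda_{k+1})$ is bounded below on $\mathcal G$, so $\|P_X-P_Y\|\to0$.

Now take level sets of $y^\top Py$ for $A$ and $A'$. With $\bar P=\mathbb E[P\mid\mathcal G]$, we get $y^\top(P-\bar P)y\to0$ in probability, uniformly over non-random unit vectors $y$. By polarization, $P-\bar P\to0$ as a form on any non-random subspace of dimension $k$, uniformly in that subspace.

*Conclusion.* Let $\rho$ be the $k$-th eigenvalue of $\bar P$, and let $F_1$ be the span of its first $k$ eigenvectors. By (i), with an accuracy tending slowly to zero, $P\ge1-r_k-o_{\mathbb P}(1)$ on some non-random subspace of dimension $k$. Hence $\rho\ge1-r_k-o_{\mathbb P}(1)$.

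Next, $P\ge\rho-o_{\mathbb P}(1)$ on $F_1$, that is, $\cos^2\angle(\hat F_k,F_1)\ge\rho-o_{\mathbb P}(1)$. It follows that $\bar P\ge\rho^2-o_{\mathbb P}(1)$ on $\hat F_k$. This subspace is independent of the second sample, so $P'\ge\rho^2-o_{\mathbb P}(1)$ on it. Thus
$$
\cos\angle(\hat F_k,\hat F_k')\ge1-r_k-o_{\mathbb P}(1),
$$
a contradiction. ∎

### 6.3. Examples

**Model 1: the bounds are sharp.** Let $\xi$ be centered Gaussian with covariance $\operatorname{diag}(\theta p/n,1,\dots,1)$, where $\theta>0$, $n\to\infty$ and $p/n\to\infty$. This is the boundary scaling studied in [16]. For a standard Gaussian vector $g\in\mathbb R^n$,
$$
X^\top X=\frac pn\Big(I+\frac\theta n gg^\top+o_{\mathbb P}(1)\Big).
$$
Hence $r_1\to1/(1+\theta)$, $h_1\to0$ and $\langle u_1,e_1\rangle^2\to\theta/(1+\theta)$. The component of $u_1$ orthogonal to $e_1$ has a uniformly distributed direction. So no non-random line does asymptotically better than $\mathbb Re_1$, and $|\langle u_1,u_1'\rangle|\to\theta/(1+\theta)$. Both bounds of Theorem 3 are attained, for every limiting ratio in $(0,1)$.

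**Model 2: deletions are necessary.** Let $\xi=0$ with probability $1-1/n$, and otherwise let $\xi$ be uniform on the unit sphere, with $p\ge2$. With probability at least $1/e$, exactly one observation is nonzero. Then $\lambda_2=0$, while $u_1$ is uniformly distributed. Theorem 1 is therefore false with $m=0$, and Theorem 3 is false without the leverage condition.

**Model 3: the covariance matrix does not identify $F$ through its leading eigenspace.** Let $\epsilon$ be a random sign, and let $\omega$ be an independent uniform unit vector orthogonal to $e_1$ and $e_2$. Let $\xi$ equal $\sqrt2\,\epsilon e_1+\sqrt{3n}\,\omega$ or $2\epsilon e_2$, with equal probabilities. Take $n\to\infty$ and $p/n\to\infty$.

The leading population eigenvector is $e_2$. The Gram matrix splits into two blocks, with limiting eigenvalues $4,3,3,\dots$ and $2,0,0,\dots$. For fixed $m$ we find $\mathcal R_m(\mathbb Re_1)\to3=\lim\lambda_2$, whereas $\mathcal R_m(\mathbb Re_2)\to4$. The gap reveals a reproducible direction, which need not be the direction of largest variance.

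## 7. Comparison with Related Results

### 7.1. Results from random matrix theory

For linear transforms of vectors with independent entries, Bai & Silverstein [2] proved that the number of sample eigenvalues above a gap is determined by the population. Eigenvector overlaps in spiked models were computed in [5, 22].

Dependent coordinates have been treated under several kinds of assumptions. Chafaï & Tikhomirov [8] use tail bounds for all projections. Recent local laws and Tracy–Widom limits use concentration of quadratic forms [10, 13, 18]. Brailovskaya & van Handel [6] compare sums of independent matrices with Gaussian models when the summands are small. Within their scope these results are much more precise than ours, because they locate the eigenvalues. Theorem 1 needs none of their assumptions, and uses the observed $\lambda_{k+1}$ in place of a computed edge.

### 7.2. Factor representations and perturbation bounds

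Chamberlain & Rothschild [9] showed that $k$ diverging *population* eigenvalues, with the others bounded, imply an approximate factor structure. Theorem 1 is a counterpart for *sample* eigenvalues, and it covers gaps of any fixed relative size. The Davis–Kahan theorem [12] controls angles through the unobserved norm $\|S-\mathbb ES\|$. The bounds in Theorem 3 involve only observed quantities.

### 7.3. Origin of the methods

The resolvent identities of Section 3 are classical, and equations of the type $HM\approx I$ are the deterministic equivalents of, for example, [17]. The removal of directions in Section 4 follows the potential argument of regularity lemmas [14]. The leverage estimate in Section 5 is the uniform sampling argument of Cohen et al. [11]. Rebrova & Vershynin [23] showed that the norm of a matrix with i.i.d. entries can be regularized by deleting a small part of it.

## 8. Extension to Other Sampling Schemes

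Independence of the observations cannot simply be dropped. Let $g$ be standard Gaussian in $\mathbb R^p$, and take as data the $p^2$ vectors $g_ie_j+g_je_i$. Their sample covariance matrix is proportional to $|g|^2I+gg^\top$. Thus $r_1=1/2$ and $h_1\to0$, but $u_1=g/|g|$ is uniformly distributed.

Our proof also uses identical distribution, notably to obtain the third bound in (1). We do not know whether Theorem 1 holds for independent observations with different laws.

Finally, the proof gives no explicit values for $m$ and $\gamma$. The theorems concern gaps of fixed relative size, and make no claim at the scale $n^{-2/3}$ of the thresholds in [21]. Explicit constants would turn Theorem 3 into a numerical confidence bound.
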